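# Self-normalized converse limit theorems for the maximum of sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X,X_1,X_2,\ldots$ be i.i.d. non-degenerate random variables, with no moment assumption, and write $S_n=\sum_{i\le n}X_i$ and $V_n^2=\sum_{i\le n}X_i^2$. It is shown that $\max_{k\le n}S_k/V_n$ converges in distribution to $|N(0,1)|$ if and only if $X$ is in the domain of attraction of the normal law and $\mathsf EX=0$. The same condition is necessary and sufficient for the reflection principle $\mathsf P(\max_{k\le n}S_k\ge xV_n)/\mathsf P(S_n\ge xV_n)\to2$ to hold uniformly on some interval $0\le x\le\delta$.

## 1. Introduction and main results

Let $X,X_1,X_2,\ldots$ be i.i.d. non-degenerate random variables, and put
$$
S_n=\sum_{j=1}^nX_j,\qquad V_n^2=\sum_{j=1}^nX_j^2,\qquad M_n=\max_{1\le k\le n}S_k ,
$$
with the convention $0/0=0$. Giné, Götze and Mason [9] proved that $S_n/V_n\to_D N(0,1)$ if and only if
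$$
X\text{ is in the domain of attraction of the normal law and }\mathsf EX=0. \tag{1.1}
$$
Chistyakov and Götze [3] went on to determine the other possible limit laws, and Mason [17] gave a proof of the normal case through infinitely divisible limits. For independent triangular arrays, see the recent work of Li et al. [14].

For the self-normalized maximum, the basic relation is
$$
\lim_{n\to\infty}\frac{\mathsf P(M_n\ge xV_n)}{1-\Phi(x)}=2. \tag{1.2}
$$
For centered $X$, Hu, Shao and Wang [10] proved (1.2) uniformly in $0\le x\le o(n^{1/6})$ under a finite fourth moment. Liu, Shao and Wang [16] lowered the requirement to a third moment, and Liu, Shao, Shi and Xu [15] have now found the sharp error bound. For fixed $x$, condition (1.1) is enough, by the self-normalized Donsker theorem of Csörgő, Szyszkowicz and Wang [5]. Stable domains of attraction are treated by Csörgő and Hu [4].

This leaves two questions in the opposite direction. Does (1.2) force (1.1)? Does the factor 2 alone force it, if $1-\Phi(x)$ is replaced by the true tail of $S_n/V_n$ and no limit law is assumed? The converse in the Donsker theorem of [5] comes from applying [9] to a marginal of the process, and the law of the maximum does not supply such a marginal. We know of no earlier proof that settles either question. Both have a positive answer.

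**Theorem 1.** *The following statements are equivalent.*

(a) *Condition (1.1) holds.*

(b) *Relation (1.2) holds for every fixed $x>0$, that is, $M_n/V_n\to_D|N(0,1)|$.*

(c) *For some $\delta>0$, $\mathsf P(M_n\ge xV_n)/\mathsf P(S_n\ge xV_n)\to2$ uniformly in $0\le x\le\delta$.*

No moment, symmetry or regularity of the tails is assumed. The necessity of (1.1) comes from two stronger results. The first needs only qualitative information about the limit law.

**Theorem 2.** *Suppose that $M_n/V_n\to_DZ$, where $\mathsf P(Z=1)=0<\mathsf P(Z<1)$,*
$$
\liminf_{x\downarrow0}\frac{\mathsf P(Z<x)}x<\infty\qquad\text{and}\qquad \mathsf Ee^{cZ^2}<\infty\ \text{ for all }c<1/2. \tag{1.3}
$$
*Then (1.1) holds, and so $Z$ is distributed as $|N(0,1)|$.*

The second needs only one half of the reflection principle.

**Theorem 3.** *Suppose that $\mathsf P(S_n\ge0)\to1/2$ and that, for some $\delta>0$,*
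$$
\liminf_{n\to\infty}\ \inf_{0<x\le\delta}\ \{\mathsf P(M_n\ge xV_n)-2\mathsf P(S_n\ge xV_n)\}\ge0. \tag{1.4}
$$
*Then (1.1) holds.*

**Remark 1.** For symmetric $X$, Lévy's inequality, applied given $|X_1|,\ldots,|X_n|$, yields $\mathsf P(M_n\ge xV_n)\le2\mathsf P(S_n\ge xV_n)$. By Theorem 3, this is asymptotically an equality, uniformly on $(0,\delta]$, only under (1.1).

**Remark 2.** We do not know whether pointwise convergence is enough in (c). We also leave open the description of all limit laws of $M_n/V_n$, which would be the analogue of [3].

The proof in [9] expands moments of $S_n/V_n$. For the maximum we use fluctuation theory instead. The behavior of $\mathsf P(M_n<xV_n)$ for small $x$ removes the upward jumps from every scaling limit of the walk. The downward jumps are then removed by the tail condition in (1.3), or by $\mathsf P(S_n\ge0)\to1/2$.

Section 2 deduces the theorems from two propositions, which are proved in Sections 3 and 4. Below, $c$ and $C$ are positive constants that depend at most on the law of $X$ and may change from line to line.

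## 2. Proofs of theorems

**Proof of Theorem 1.** Under (a), $S_{[n\cdot]}/V_n$ converges weakly to a standard Brownian motion $B$ by [5]. The limit laws of $M_n/V_n$ and $S_n/V_n$ are continuous, so (b) and (c) follow. Theorem 2 shows that (b) implies (a).

Assume (c). The probabilities $\mathsf P(M_n\ge0)$ increase to some $p>0$, and the case $x=0$ gives $\mathsf P(S_n\ge0)\to p/2$. Hence $S_n$ does not drift to $-\infty$. Therefore $\limsup S_n=\infty$ a.s. ([8], Section XII.2) and $p=1$. Theorem 3 now gives (a). $\square$

The other two proofs share some preparation. Let $N(t)$ be a unit rate Poisson process and $T_t$ an exponential variable of mean $t$, independent of each other and of everything else. Put
$$
S(t)=S_{N(t)},\qquad V(t)=V_{N(t)},\qquad M(t)=\sup_{0\le s\le t}S(s).
$$
Since $\mathsf P(V_n=0)\to0$, conditioning on the number of jumps transfers the hypotheses of Theorems 2 and 3 to these processes as $t\to\infty$, both at time $t$ and at time $T_t$. Also $\mathsf P(S(t)=0)\to0$. Write
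$$
Q(y)=\mathsf E\min(X^2/y^2,1),\qquad \ell(y)=y^2Q(y),\qquad \mu(y)=\mathsf EXI\{|X|\le y\}.
$$
The function $Q$ is continuous and decreases to $0$, while $\ell$ is non-decreasing. For large $t$ define $a(t)$ by $Q(a(t))=1/t$. Then $a(ut)\ge\sqrt u\,a(t)$ for $u\ge1$. Markov's inequality, applied to $\min(V^2(t)/v^2,1)$ and to $e^{-V^2(t)/v^2}$, gives
$$
\mathsf P(V(t)\ge v)\le tQ(v),\qquad \mathsf P(V(t)\le v)\le e^{1-tQ(v)/2}. \tag{2.1}
$$
The second assertion of the next lemma is a bound of Pruitt's type [19].

**Lemma 1.** *Under the conditions of either Theorem 2 or Theorem 3, there are constants $v_0$, $A$ and $C_0\ge1$ such that, for $v\ge v_0$ and $t>0$,*
$$
|\mu(v)|\le AvQ(v), \tag{2.2}
$$
$$
\mathsf P\Big(\sup_{s\le t}|S(s)|\vee V(t)\ge v\Big)\le C_0tQ(v). \tag{2.3}
$$

**Proof.** Take $t=1/(16Q(v))$. By truncation, Chebyshev's inequality and (2.1), the event
$$
\{|S(t)-t\mu(v)|\le v,\ V(t)\le v\}
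$$
has probability at least $7/8$. In the case of Theorem 3, each sign of $S(t)$ has probability tending to $1/2$. Hence $|t\mu(v)|\le v$ for large $v$, which is (2.2).

In the case of Theorem 2, the same event gives (2.2) once $S(t)/V(t)$ is shown to be tight. The upper tail is controlled by $S(t)\le M(t)$. For the lower tail, condition on the collection of jump sizes. The jump times are then independent and uniform on $[0,t]$. If $\beta(u)=S(ut)-uS(t)$, then $\beta(u)/(1-u)$ is a martingale with variance $V^2(t)u/(1-u)$.

Let $\eta<1/16$. By Doob's inequality and time reversal, with conditional probability at least $1-2\sqrt\eta-2\eta^2\ge1/4$,
$$
\sup_{u\le\eta}|\beta(u)|\le\eta^{1/4}V(t)\qquad\text{and}\qquad\sup_{u\le1}|\beta(u)|\le V(t)/\eta .
$$
If also $S(t)<-\eta^{-2}V(t)$, these bounds imply $M(t)\le\eta^{1/4}V(t)$. Thus
$$
\limsup_{t\to\infty}\mathsf P(S(t)<-\eta^{-2}V(t))\le4\mathsf P(Z\le\eta^{1/4}).
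$$
The right side tends to $0$ with $\eta$, because (1.3) implies $Z>0$ a.s.

Finally, if $AtQ(v)\le1/2$, then $|t\mu(v)|\le v/2$, and Kolmogorov's inequality with (2.1) bounds the left side of (2.3) by $5tQ(v)$. So $C_0=\max(5,2A)$ works in all cases. $\square$

In both proofs we shall verify Feller's compactness condition,
$$
\limsup_{y\to\infty}Q(\lambda y)/Q(y)<1\quad\text{for some }\lambda>1. \tag{2.4}
$$
We first record its consequences. For a Lévy process $L$ with Gaussian variance $\sigma^2$ and Lévy measure $\nu$, let $M_L$ be the running supremum, $V_L^2$ the quadratic variation, and
$$
Q_L(y)=\sigma^2/y^2+\int\min(u^2/y^2,1)\,\nu(du).
$$

The Lévy measure of $S(t\,\cdot)/a(t)$ integrates $\min(u^2,1)$ to $1$. Its tails are uniformly small for large $t$, by iteration of (2.4), and the truncated drift is bounded, by (2.2). The convergence theorems for Lévy processes and their quadratic variations ([11], Sections VII.3 and VI.6) therefore apply. Every sequence $t_j\to\infty$ has a subsequence along which
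$$
\Big(\frac{S(t_j\,\cdot)}{a(t_j)},\frac{V^2(t_j\,\cdot)}{a^2(t_j)}\Big)\to_D(L,V_L^2)\quad\text{in Skorokhod space},\qquad t_jQ(ya(t_j))\to Q_L(y), \tag{2.5}
$$
for some Lévy process $L$. Let $\mathcal L$ be the set of all such limits, with convergence always understood jointly with the quadratic variation. By a diagonal argument, $\mathcal L$ is compact.

For $L\in\mathcal L$ we have $Q_L(1)=1$, and (2.4) gives $Q_L(0+)=\infty$. Hence $V_L$ is strictly increasing and $Q_L$ is strictly decreasing. Define
$$
Q_L(a_L(t))=1/t,\qquad L^t=L(t\,\cdot)/a_L(t),\qquad t>0.
$$
If $L$ is the limit along $t_j$, then $L^t$ is the limit along $tt_j$, so $L^t\in\mathcal L$. Moreover $(L^s)^t=L^{st}$. The map $L\mapsto L^t$ is continuous, because $L\mapsto Q_L(y)$ is.

To prove (1.1) it is enough to show that
$$
\mathcal L=\{B\}. \tag{2.6}
$$
Indeed, (2.5) and (2.6) give $tQ(ya(t))\to y^{-2}$. Thus $\ell$ is slowly varying, which is the criterion for attraction to the normal law. Then $\mathsf E|X|<\infty$, and (2.2) gives $\mathsf EX=0$.

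Put
$$
D_L(t)=\liminf_{x\downarrow0}x^{-1}\mathsf P\big(M_L(T_t)<xV_L(T_t)\big),
$$
so that $D_B(t)=\sqrt{2/\pi}$. We need the following two propositions.

**Proposition 1.** *Assume (2.2) and (2.4), and let $L\in\mathcal L$.*

(i) *If $L$ is not a subordinator and $D_L(1)<\infty$, then no limit point of $L^t$ as $t\downarrow0$ has positive jumps.*

(ii) *If $L^{t_j}\to_DB$ and $\limsup_jD_L(t_j)\le\sqrt{2/\pi}$ for some $t_j\to\infty$, then $L$ has no positive jumps.*

(iii) *If $L$ has no positive jumps and $\mathsf P(L(s)>0)=1/2$ for all $s>0$, then $L=B$ in law.*

**Proposition 2.** *Under the conditions of Theorem 3, there is $\Lambda_0<\infty$ such that*
$$
\limsup_{y\to\infty}\ell(\lambda y)/\ell(y)\le\Lambda_0\qquad\text{for every }\lambda\ge1 .
$$

**Proof of Theorem 2.** Suppose that (2.4) fails. Then $Q(j^2y_j)/Q(y_j)\to1$ for some $y_j\to\infty$. Put $t_j=1/Q(y_j)$. From
$$
Q(j^2y)-j^{-2}Q(y)\le\mathsf P(|X|>jy)\le\mathsf P(|X|>y)\le Q(y)
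$$
we see that, with probability tending to $e^{-1}$, exactly one jump in $[0,t_j]$ exceeds $y_j$ in modulus, and that jump exceeds $jy_j$. By (2.2), the jumps of modulus at most $y_j$ contribute $O_P(y_j)$ to $\sup_{s\le t_j}|S(s)|$ and to $V(t_j)$. On that event, $M(t_j)/V(t_j)$ is therefore within $o_P(1)$ of $\{0,1\}$. This contradicts $\mathsf P(Z\in\{0,1\})=0$. So (2.4) holds, and by (2.5),
$$
M_L(s)/V_L(s)=_DZ\qquad\text{for all }L\in\mathcal L,\ s>0. \tag{2.7}
$$

Next we show that $B$ is the only possible member of $\mathcal L$ without positive jumps. Let $L$ be such a member and put $m=\mathsf EL(1)\in[-\infty,\infty)$. If $m<0$, then $M_L$ stays bounded while $V_L\to\infty$, contrary to (2.7). So $m\ge0$. For $\theta>0$ we have $\mathsf Ee^{L(s)-\theta V_L^2(s)}=e^{s\psi(\theta)}$, where
$$
\psi(\theta)=m+\sigma^2(1/2-\theta)+\int_{u<0}(e^{u-\theta u^2}-1-u)\,\nu(du).
$$
Completing the square, as in the pseudo-maximization method of [6], gives
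$$
L(s)-\theta V_L^2(s)\le\frac{M_L^2(s)}{4\theta V_L^2(s)}.
$$
For $\theta>1/2$, it follows from (2.7) and (1.3) that $e^{s\psi(\theta)}$ is bounded in $s$. Thus $\psi(\theta)\le0$, and $\psi(1/2)\le0$ by continuity. But $e^{u-u^2/2}>1+u$ for every $u<0$. Hence $m=0$ and $\nu=0$, and $Q_L(1)=1$ gives $L=B$.

A subordinator satisfies $M_L\ge V_L$. Since $\mathsf P(Z<1)>0$, there is none in $\mathcal L$. Also $D_L(1)<\infty$ by (1.3) and (2.7). Proposition 1(i), the preceding paragraph and compactness now give
$$
L^t\to_DB\quad\text{as }t\downarrow0,\qquad\text{for every }L\in\mathcal L. \tag{2.8}
$$
In particular $B\in\mathcal L$. By (2.7), $Z=_D|N(0,1)|$, and $D_L(t)=\sqrt{2/\pi}$ for all $L\in\mathcal L$ and $t>0$.

Fix $L\in\mathcal L$, and choose $s_j\to\infty$ with $L^{s_j}\to_D\tilde L\in\mathcal L$. Then $L^{s_jt}\to_D\tilde L^t$ for each $t$. Apply (2.8) to $\tilde L$. A diagonal argument produces $t_j\to\infty$ with $L^{t_j}\to_DB$. By Proposition 1(ii), $L$ has no positive jumps, so $L=B$. This proves (2.6). $\square$

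**Proof of Theorem 3.** The hypotheses give, as $t\to\infty$ and uniformly in $0<x\le\delta$,
$$
\mathsf P(M(t)<xV(t))\le2\mathsf P(0\le S(t)<xV(t))+o(1), \tag{2.9}
$$
and the same holds at time $T_t$.

Proposition 2 implies (2.4). It also shows that $\Lambda_0^{-1}\le y^2Q_L(y)\le\Lambda_0$ for all $L\in\mathcal L$ and $y>0$. Letting $y\to0$ and $y\to\infty$, we get $\sigma^2>0$ and $\sigma_1^2:=\mathsf{Var}\,L(1)<\infty$. As $L(s)$ has a density, $\mathsf P(L(s)>0)=1/2$ for all $s$. Hence $\mathsf EL(1)=0$, and $L^t\to_DB$ as $t\to\infty$. By (2.9) and the portmanteau theorem,
$$
\mathsf P(M_L(s)<xV_L(s))\le2\mathsf P(0\le L(s)\le xV_L(s)),\qquad s>0,\ 0<x\le\delta. \tag{2.10}
$$

Write $L=\sigma B+J$, where $J$ is the centered jump part. Then $B$ is independent of $(J,V_L)$. Conditioning on $J$ shows that $x^{-1}\mathsf P(0\le L(s)\le xV_L(s))$ is at most $\sigma_1/\sigma$, and that it converges as $x\downarrow0$ to
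$$
f(s)=\mathsf E\Big[\frac{V_L(s)}{\sigma\sqrt s}\,\Phi'\Big(\frac{J(s)}{\sigma\sqrt s}\Big)\Big].
$$
As $s\to\infty$, we have $V_L(s)/\sqrt s\to\sigma_1$ in $L^1$ and $J(s)/\sqrt s\to_DN(0,\sigma_1^2-\sigma^2)$. Therefore $f(s)$ tends to $\sigma_1$ times the $N(0,\sigma_1^2)$ density at zero, that is, to $1/\sqrt{2\pi}$. By (2.10) and bounded convergence,
$$
D_L(t)\le2\mathsf Ef(T_t)\to\sqrt{2/\pi}\qquad(t\to\infty).
$$
Parts (ii) and (iii) of Proposition 1 give $L=B$, which proves (2.6). $\square$

## 3. Proof of Proposition 1

We recall the Wiener–Hopf factorization ([1], Chapter VI). Let $T=T_t$ and $q=1/t$. Let $g$ be the first time at which $L$, or its left limit, equals $M_L(T)$. The parts of the path before and after $g$ are independent. In particular, if
$$
R=\big(V_L^2(T)-V_L^2(g)\big)^{1/2},
$$
then $(g,M_L(T))$ is independent of $(T-g,R)$. For $\alpha,\lambda\ge0$,
$$
\mathsf Ee^{-\alpha g-\lambda M_L(T)}=\frac{\kappa(q,0)}{\kappa(q+\alpha,\lambda)},\qquad
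\kappa(q,\lambda)=\kappa(q,0)+d\lambda+\int(1-e^{-\lambda y})e^{-qs}\,\Pi(ds,dy), \tag{3.1}
$$
$$
\frac{\kappa(uq,0)}{\kappa(q,0)}=\exp\int_0^\infty\frac{e^{-r}-e^{-ur}}r\,\mathsf P(L(r/q)>0)\,dr,\qquad u>0. \tag{3.2}
$$
Here $d\ge0$ is the drift of the ladder height process and $\Pi$ is the Lévy measure of the ladder process. Neither depends on $q$.

If $L$ has jumps larger than some $\eta>0$, then with positive probability one occurs before $|L|$ reaches $\eta/4$, and $M_L$ jumps with it. So $\Pi(y>0)=0$ implies that $L$ has no positive jumps.

By (3.1), the law of $M_L(T)$ is $\kappa(q,0)$ times the potential measure of a killed subordinator with drift $d$. Hence ([1], Proposition III.1 and Theorem III.5)
$$
\lim_{y\downarrow0}y^{-1}\mathsf P(M_L(T)<y)=\gamma_t:=\kappa(q,0)/d\in(0,\infty].
$$
Since $V_L(T)\ge R$, independence and Fatou's lemma give
$$
D_L(t)\ge\gamma_t\,\mathsf ER\qquad\text{whenever }\mathsf ER>0. \tag{3.3}
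$$
If $L\in\mathcal L$ is not a subordinator, then $\mathsf P(g<T)>0$, and $\mathsf ER>0$ because $V_L$ is strictly increasing. In that case $D_L(t)<\infty$ forces $d>0$, and (3.1) becomes
$$
\frac1{\mathsf Ee^{-\lambda M_L(T)}}-1=\frac\lambda{\gamma_t}\Big(1+\frac1d\int\frac{1-e^{-\lambda y}}\lambda\,e^{-s/t}\,\Pi(ds,dy)\Big). \tag{3.4}
$$

**Proof of (i).** We have $d>0$. As $t\downarrow0$, $M_L(T_t)\to0$ in probability, so $\gamma_t\to\infty$ by (3.4). Take $\lambda=\theta\gamma_t$ in (3.4), with $\theta>0$ fixed. The integral tends to $0$ by dominated convergence, since $\int\min(y,1)\,d\Pi<\infty$. Hence $\gamma_tM_L(T_t)$ converges in law to a standard exponential variable.

If $L^{t_j}\to_D\tilde L$ with $t_j\downarrow0$, then also $M_L(T_{t_j})/a_L(t_j)\to_DM_{\tilde L}(T_1)$. This limit is therefore exponential or identically zero. In the first case, the function $\kappa(1,\cdot)$ belonging to $\tilde L$ is affine, so its ladder measure does not charge $\{y>0\}$. In both cases $\tilde L$ has no positive jumps. $\square$

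**Proof of (ii).** The process $L$ is not a subordinator, and so $d>0$. Take $t=t_j$ and $a_j=a_L(t_j)\to\infty$. Brownian motion attains its maximum on $[0,T_1]$ at a unique time. That maximum is exponential with rate $\sqrt2$, and the time remaining after it is a $\mathrm{Gamma}(1/2,1)$ variable $\Gamma$. Hence
$$
R/a_j\to_D\sqrt\Gamma,\qquad \frac1{\mathsf Ee^{-M_L(T)/a_j}}-1\to\frac1{\sqrt2}.
$$
Since $\mathsf E\sqrt\Gamma=1/\sqrt\pi$, Fatou's lemma and (3.3) give $\limsup_j\gamma_{t_j}a_j\le\sqrt2$. Now (3.4) with $\lambda=1/a_j$ forces
$$
\int a_j(1-e^{-y/a_j})e^{-s/t_j}\,\Pi(ds,dy)\to0 .
$$
A second use of Fatou's lemma gives $\int y\,d\Pi=0$. $\square$

**Proof of (iii).** With no positive jumps, $M_L(T)$ is exponential, and its rate $\gamma$ solves $\log\mathsf Ee^{\gamma L(1)}=q$ ([1], Chapter VII). By (3.1) and (3.2), $\gamma=\kappa(q,0)/d$ is a constant multiple of $\sqrt q$. So $\log\mathsf Ee^{\gamma L(1)}$ is a constant multiple of $\gamma^2$ for all $\gamma>0$. As $Q_L(1)=1$, we get $L=B$. $\square$

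## 4. Proof of Proposition 2

We may take $\delta\le1/8$. Write $T=T_t$, and define $g$ and $R$ as in Section 3 for the process $S(\cdot)$. Put
$$
p_t(x)=\mathsf P(M(T)<xV(T)),\qquad \omega_t(y)=\min\{1,(tQ(y))^{-1/2}\},\qquad\omega_t(0)=0 .
$$
Let $K(Y;y)=\sup_b\mathsf P(b\le Y\le b+y)$ be the concentration function, and set
$$
\bar K_t(y)=\int_0^\infty(1+r)^2e^{-r}K(S(rt/3);y)\,dr .
$$
We have $K(Y;uy)\le(1+u)K(Y;y)$. If $Y$ is infinitely divisible with Lévy measure $\nu$, then ([18], Chapter III)
$$
K(Y;y)\le C\Big(\int\min(u^2/y^2,1)\,\nu(du)\Big)^{-1/2}, \tag{4.1}
$$
with an absolute constant. In particular $\bar K_t\le C\omega_t$.

The next lemma bounds $p_t(x)$ from below in terms of $\omega_t$ and from above in terms of $\bar K_t$. It also shows that $\bar K_t$ is much smaller than $\omega_t$ where $\ell$ grows by a large factor.

**Lemma 2.** *Under the conditions of Theorem 3, there is $\varepsilon\in(0,1)$ such that the following hold for large $t$, with $o(1)$ uniform in $0<x\le\delta$:*
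$$
p_t(x)\ge c\,\mathsf E\omega_t(xR)-o(1), \tag{4.2}
$$
$$
\mathsf P(R\ge a(\varepsilon t))\ge1/2, \tag{4.3}
$$
$$
\mathsf P(R\ge v)\ge c\min\{t,1/Q(v)\}\,\mathsf P(X<-v),\qquad v\ge2v_0, \tag{4.4}
$$
$$
p_t(x)\le C\int_1^\infty\bar K_t(xa(ut))\,u^{-3}\,du+o(1). \tag{4.5}
$$
*Moreover, if $Q(y)\ge2Q(z)$ and $\ell(\lambda z)\ge\Lambda\ell(z)$ with $\Lambda\ge2$, then*
$$
\bar K_t(y)\le C(tQ(y))^{-1/2}\{\Lambda^{-1/2}+\lambda(tQ(z))^{-1/2}\}. \tag{4.6}
$$

We first deduce Proposition 2, distinguishing two cases.

*Case 1: there are $c_0,v_1>0$ such that $Q(\lambda v)\ge c_0\lambda^{-4/5}Q(v)$ for all $\lambda\ge1$ and $v\ge v_1$.* We show that this case cannot occur.

For large $v$,
$$
\mathsf E|X|I\{|X|\le v\}\le\int_0^vQ(u)\,du\le CvQ(v).
$$
For $k>1$ put $s=k/Q(v)$ and $w=k^{9/8}v$. Let $Y$ be the sum of the moduli of those jumps in $[0,s]$ whose modulus is at most $v$. If there is no jump below $-v$, then $S(s)\ge V(s)-2Y$. By Markov's inequality for $\{Y\ge w/2\}$ and (2.1) for $\{V(s)\le w\}$,
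$$
\mathsf P(S(s)\le0)\le s\,\mathsf P(X<-v)+Ck^{-1/8}+\exp(1-c_0k^{1/10}/2).
$$
Fix $k$ large and let $v\to\infty$. The left side tends to $1/2$, so $\mathsf P(X<-v)\ge cQ(v)$ for large $v$.

By (4.4), $\mathsf P(R\ge v)\ge c\min\{1,tQ(v)\}$ for large $v$. For large $t$ this extends to all $v>0$ by monotonicity. The minimum is the tail of $a(Ut)$ when $U$ has density $u^{-2}$ on $[1,\infty)$. So (4.2) gives
$$
p_t(x)\ge cI-o(1),\qquad I=\int_1^\infty\omega_t(xa(ut))\,u^{-2}\,du. \tag{4.7}
$$

Fix $\eta\in(0,1/2)$. Choose $\lambda\ge1$ with $c_0\lambda^{6/5}\ge\eta^{-2}$, and put $h=\max(2\lambda^2\eta^{-2},\delta^{-2})$. Apply (4.6) with $Q(z)=Q(y)/2$ and $\Lambda=\eta^{-2}$. It gives $\bar K_t(y)\le C\eta\,\omega_t(y)$ whenever $y\ge v_1$ and $tQ(y)\ge h$. For $y<v_1$, we have $\bar K_t(y)\le C\omega_t(v_1)=o(1)$.

Take $x=a(t/h)/a(t/\eta)\le\delta$. If $u\le1/\eta$, then $tQ(xa(ut))\ge h$, and the preceding bounds apply. If $u>1/\eta$, then $u^{-3}\le\eta u^{-2}$ and $\omega_t(xa(ut))\ge h^{-1/2}$. Therefore (4.5) yields
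$$
p_t(x)\le C\eta I+o(1),\qquad\text{while}\qquad I\ge\eta h^{-1/2}.
$$
For small $\eta$ this contradicts (4.7).

*Case 2: there are no such constants.* Put $F(v)=v^{4/5}Q(v)$. For each $j$ there are then arbitrarily large $w<w'$ with $F(w')\le F(w)/j^2$.

Suppose that the proposition is false, and fix $\Lambda\ge2$. There is $\lambda\ge\Lambda$ such that
$$
\ell(\lambda z)\ge\Lambda\ell(z) \tag{4.8}
$$
for arbitrarily large $z$. Fix also $\rho\ge1/\delta$. We locate a solution of (4.8) near a point beyond which $Q$ decays like a power, in the manner of Pólya peaks ([2], Section 2.5).

For $j>\rho^{10}$, choose $z\ge j$ satisfying (4.8), and then $w'>w\ge\lambda z$ as above. Let $b'$ maximize $F$ on $[\lambda z,w']$. Since $F(w')\ge(b'/w')^2F(b')$, we have $w'\ge jb'$. Hence
$$
Q(ub')\le u^{-4/5}Q(b'),\qquad1\le u\le j. \tag{4.9}
$$
If $b'>\lambda^2z$, then $F(b'/\lambda)\le F(b')$, so that $\ell(b')\ge\lambda^{6/5}\ell(b'/\lambda)$. In that case replace $z$ by $b'/\lambda$. In either case (4.8) holds and $\lambda z\le b'\le\lambda^2z$.

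Next let $b$ maximize $v^{2/3}Q(v)$ on $[\rho b',jb']$. Comparison with $v=\rho b'$, together with (4.9), gives
$$
\rho^{-4/3}\le\frac{b^{2/3}Q(b)}{b'^{\,2/3}Q(b')}\le(b/b')^{-2/15}.
$$
Thus $b\le\rho^{10}b'$, and
$$
Q(ub)\le u^{-2/3}Q(b),\qquad1\le u\le j\rho^{-10}. \tag{4.10}
$$

Define $t$ by $a(\varepsilon t)=b$, define $y$ by $Q(y)=2Q(z)$, and put $x=y/b\le\delta$. As $j\to\infty$ we have $t\to\infty$, and
$$
\rho^{4/5}\le tQ(z)\le\varepsilon^{-1}\lambda^4\rho^{20}.
$$
So $\omega_t(y)=(2tQ(z))^{-1/2}$ stays bounded away from zero. By (4.2) and (4.3),
$$
p_t(x)\ge c\,\omega_t(y)-o(1).
$$
On the other hand, (4.10) gives $xa(ut)\le(u/\varepsilon)^{3/2}y$ on a range of $u$ that increases to $[1,\infty)$. Since $\bar K_t$ is bounded and $\int_1^\infty u^{-3/2}du<\infty$, (4.5) and (4.6) give
$$
p_t(x)\le C\bar K_t(y)+o(1)\le C\omega_t(y)\{\Lambda^{-1/2}+\lambda\rho^{-2/5}\}+o(1).
$$
The constants do not depend on $\Lambda$, $\lambda$ or $\rho$. Taking first $\Lambda$ and then $\rho$ large, we reach a contradiction. This reduces Proposition 2 to Lemma 2.

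**Proof of (4.2).** The argument is close to the ladder estimates for suprema in [13]. Let $0=\tau_0<\tau_1<\cdots$ be the strict ascending ladder times of $S(\cdot)$. The independence at $g$ and formulas (3.1) and (3.2) hold for $S(\cdot)$ with $\kappa(q,\lambda)=1-\mathsf Ee^{-q\tau_1-\lambda S(\tau_1)}$; see [8], Chapters XII and XVIII. Write $\kappa_t=\kappa(1/t,0)$. By (3.2),
$$
\kappa_t/\kappa_{ut}\to\sqrt u\qquad\text{locally uniformly in }u>0. \tag{4.11}
$$
Decomposing at the last ladder time before $T$ gives
$$
\mathsf P(M(T_t)<y)=\kappa_t\sum_{i\ge0}\mathsf E\big(e^{-\tau_i/t};\,S(\tau_i)<y\big),
$$
and the sum is non-decreasing in $t$.

For $y\ge v_0$, take $s=\min\{t,1/(2C_0Q(y))\}$. By (2.3), $\mathsf P(M(T_s)<y)\ge1/2$, and hence
$$
\mathsf P(M(T_t)<y)\ge\kappa_t/(2\kappa_s)\ge c\,\omega_t(y)-o(1).
$$
The error is uniform in $y$: for any $\eta>0$, (4.11) applies when $s/t\ge\eta$, and $\omega_t(y)\le C\sqrt\eta$ otherwise. For $y<v_0$ we have $\omega_t(y)=o(1)$. Now (4.2) follows, because $R\le V(T)$ is independent of $M(T)$. $\square$

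**Proof of (4.3).** By (3.1) and (4.11), $\mathsf Ee^{-\alpha g/t}\to(1+\alpha)^{-1/2}$. Since $g$ and $T-g$ are independent, $(T-g)/t$ also converges in law to $\mathrm{Gamma}(1/2,1)$. Choose $\eta>0$ with $\mathsf P(T-g>\eta t)\ge3/4$ for large $t$. On this event, $R^2\ge V^2(T)-V^2(T-\eta t)$. By (2.1),
$$
\mathsf P(R<a(\varepsilon t))\le1/4+e^{1-\eta/(2\varepsilon)},
$$
which is at most $1/2$ for small $\varepsilon$. $\square$

**Proof of (4.4).** Put $s=\min\{t,1/Q(v)\}/(8C_0)$, and let $S^\circ$ be $S(\cdot)$ with the jumps below $-v$ removed. By (2.3),
$$
\mathsf P\Big(\sup_{u\le s}|S^\circ(u)|<v/2\Big)\ge\mathsf P\Big(\sup_{u\le s}|S(u)|<v/2\Big)\ge1/2 .
$$
Consider the event that $T>s$, that $(T-s,T]$ contains exactly one jump below $-v$, and that $S^\circ$ stays within $v/2$ of $S^\circ(T-s)$ on this interval. By independence, its probability is at least $s\,\mathsf P(X<-v)/(2e^2)$. On this event the path stays below $S(T-s)$ from that jump until time $T$. So the jump comes after $g$, and $R\ge v$. $\square$

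**Proof of (4.5).** By (2.9), it is enough to bound $\mathsf P(|S(T)|<xV(T))$. Condition on $T=s=rt$. At a cost of $o(1)$ we may assume $s\ge3/Q(v_0)$. Then (2.3) holds at time $s/3$ for every $v>0$.

Cut $[0,s]$ into three equal parts. Let $Y_i$ be the sum of the jumps in part $i$, and $W_i^2$ the sum of their squares. At the cost of a factor $6$, assume that $W_1=\max_iW_i$ and $|Y_2|\ge|Y_3|$. The event $|S(s)|<xV(s)$ then implies
$$
|Y_1+Y_2+Y_3|<2xW_1\le W_1/4 .
$$
Hence $|Y_1|\le W_1/2$ or $|Y_2|>W_1/8$. Put $W=W_1$ if one of these two inequalities holds, and $W=0$ otherwise. Conditioning on the first two parts gives
$$
\mathsf P(|S(s)|<xV(s))\le C\,\mathsf E\big[K(S(s/3);xW);\,W>0\big]. \tag{4.12}
$$

We claim that
$$
\mathsf P(W\ge v)\le C\min\{1,sQ(v)\}^2 . \tag{4.13}
$$
By independence and (2.3), $\mathsf P(W_1\ge v,|Y_2|>v/8)\le C(sQ(v))^2$. Now suppose that $W_1\ge v$ and $|Y_1|\le W_1/2$. Let $\xi$ be the jump at which $|S|\vee V$ first reaches $v/10$. If the later jumps in the first part had sum of modulus less than $v/10$ and sum of squares less than $(v/10)^2$, we would get
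$$
|Y_1|\ge|\xi|-v/5\ge W_1-2v/5>W_1/2 .
$$
So the level $v/10$ is reached again by the process restarted after $\xi$. By the strong Markov property and (2.3), this has probability at most $C(sQ(v))^2$, and (4.13) follows.

The right side of (4.13) is at most $C(1+r)^2\mathsf P(a(Ut)\ge v)$, where $U$ now has density $2u^{-3}$ on $[1,\infty)$. As the concentration function is non-decreasing, the right side of (4.12) is at most
$$
C(1+r)^2\int_1^\infty K\big(S(rt/3);xa(ut)\big)\,u^{-3}\,du .
$$
Integrating against $e^{-r}dr$ gives (4.5). $\square$

**Proof of (4.6).** We use a product bound in the spirit of Kesten's refinement [12] of the Kolmogorov–Rogozin inequality. Suppose that $sQ(z)\ge\lambda^2$, and put $w=\sqrt{s\ell(z)}$. Then $y<z<\lambda z\le w$.

Up to an additive constant, $S(s)=Y_1+Y_2+Y_3$ with independent terms. Here $Y_1$ and $Y_2$ are the centered sums of the jumps of modulus at most $z$ in the two halves of $[0,s]$, and $Y_3$ is the sum of the larger jumps. Note that $\mathsf E|Y_1|\le w$.

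If $Y_1+Y_2+Y_3\in[b,b+y]$ and $|Y_2|\le|Y_1|$, then $|Y_3-b|\le2|Y_1|+y$. Using the symmetry between $Y_1$ and $Y_2$, and conditioning on $(Y_1,Y_3)$, we obtain
$$
K(S(s);y)\le2K(Y_2;y)\,\mathsf EK(Y_3;4|Y_1|+2y)\le14K(Y_2;y)K(Y_3;w).
$$
Since $Q(y)-\mathsf P(|X|>z)\ge Q(y)/2$, inequality (4.1) gives $K(Y_2;y)\le C(sQ(y))^{-1/2}$. It also gives
$$
K(Y_3;w)\le C\Big(\frac{s(\ell(w)-\ell(z))}{w^2}\Big)^{-1/2}\le C(\Lambda-1)^{-1/2}.
$$
Thus $K(S(s);y)\le C(\Lambda sQ(y))^{-1/2}$.

In the definition of $\bar K_t(y)$, use this bound for $r\ge3\lambda^2/(tQ(z))$, and use (4.1) for smaller $r$. This gives (4.6). Lemma 2, and with it Proposition 2, is proved. $\square$

## Acknowledgements

The questions studied here were prompted by [16]. Ruling out a dominant summand through atoms of the limit law, as at the start of the proof of Theorem 2, is familiar from work on $S_n/V_n$ [3, 17]. Proposition 1(i) is a form of the known link between a positive ladder height drift and negligible overshoots of small levels; see Doney and Maller [7].
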